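# Nearly Tight Bounds for Calculating Interval Scores with Min-Plus Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aberrations in DNA copy number data are commonly detected by testing whether some interval $I$ of $n$ probes has a high score $\varphi(I)=\sum_{i\in I}w_i/\sqrt{|I|}$. Lipson *et al.* approximate the best score using a family of intervals fixed in advance. We study how far this nonadaptive approach can be improved, in the model of min-plus networks acting on prefix sums. For accuracy $1+\delta$, the smallest fixed family has $\Theta(n\min\{n,\delta^{-2}\})$ members, even if arbitrary linear statistics are allowed. For networks of fixed depth $k\ge2$ we prove a lower bound of order $n\min\{n^{1/\lceil k/2\rceil},\delta^{-1/k}\}$ edges. We construct networks that match it up to a constant factor when $k$ is odd or $\delta=0$, and up to a factor $O(\log(1/\delta))$ otherwise. With unrestricted depth, an exact threshold test requires $\Omega(n\log^2n)$ edges, and $O(n\log^5n)$ edges suffice. No complexity assumptions are used.

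**Key words:** interval scores, scan statistics, approximation, lower bounds, tropical circuits.

## 1. INTRODUCTION

A gain or loss of a chromosomal segment appears in array measurements as a run of consecutive probes with shifted signals. Lipson *et al.* (2006) measure the evidence for such a run by its sum divided by the square root of its length. They show that detecting aberrations in one sample, detecting them in a fixed set of samples, and correlating them with gene expression all reduce to this score.

Their approximation scheme evaluates a *geometric family* of $O(n\epsilon^{-2})$ intervals and has ratio $1+O(\sqrt\epsilon)$. Accuracy $1+\delta$ therefore costs $O(n\delta^{-4})$. Related families are used for scan statistics by Arias-Castro *et al.* (2005), Walther (2010), and Sharpnack and Arias-Castro (2016). Scanning a fixed family is *nonadaptive*: the same operations are applied to every input, so many samples, genes, or permutation replicates can be processed in lockstep. Bernholt *et al.* (2009) later found the exact optimum in linear time, but their convex hull algorithm branches on the data.

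Nonadaptive methods need not score intervals one at a time. The recursion of Page (1954) tests all intervals against an affine function of their length in linear time. Replacing the square root by several of its tangents, in the spirit of piecewise linear gap penalties (Gotoh, 1990), gives a nonadaptive test of cost $O(n\delta^{-1/2}\log n)$. This test and the geometric family are both shortest path computations in a fixed graph, a linear form of the pure dynamic programs studied by Jukna (2023). An exact test corresponds to a graph whose distances are $\sqrt{j-i}$. Chang *et al.* (2018) construct graphs of size $O(n\log n)$ for unit-Monge distance matrices, but our matrix is not of that kind, and we know of no published subquadratic graph for it.

We determine the size of such graphs up to logarithmic factors, at every fixed depth and at unrestricted depth. In Section 2 we define the model and prove the lower bound for fixed families. Section 3 gives the lower bounds for general networks. Section 4 gives the constructions, which reduce the dependence on $1/\delta$ from polynomial to polylogarithmic. Section 5 compares the bounds.

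The lower bounds start from the classical Monge exchange of two meeting paths, combined with the concavity inequality that Lipson *et al.* use to count optimal intervals. The closest graph bounds we know are those for shifting networks: $\Omega(n\log n)$ edges in general (Pippenger and Valiant, 1976) and $\Omega(n^{1+1/k})$ at depth $k$ (Pippenger and Yao, 1982). Exact interval scoring turns out to need more, namely $\Omega(n\log^2n)$ and $\Omega(n^{1+1/\lceil k/2\rceil})$. Our constructions split indices as in the fast Fourier transform (Cooley and Tukey, 1965), with a square-root recursion like that of Schönhage and Strassen (1971). Concavity takes the place of cancellation.

## 2. NETWORKS FOR INTERVAL SCORES

In this section we define the model, restate accuracy in terms of distances, and treat fixed families.

Throughout, $n\ge3$ and $0\le\delta\le1/100$, with $1/0=\infty$. We write $[m]=\{0,\dots,m-1\}$, and logarithms are binary. Implied constants depend only on the depth $k$, and are absolute when the depth is unrestricted.

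### 2.1. Scoring networks

Given $w\in\mathbb R^n$, let $S_j=w_1+\dots+w_j$ and $S_0=0$. The interval $(i,j]$ has score $(S_j-S_i)/\sqrt{j-i}$. Let $\mathrm{Opt}(w)$ be the largest score, or $0$ if all scores are negative. Deletions are handled by negating $w$.

A *scoring network* is a directed acyclic graph with real edge lengths. It has sources $s_0,\dots,s_n$ with no incoming edges and sinks $t_0,\dots,t_n$ with no outgoing edges. Its *size* is its number of edges, and its *depth* is the largest number of edges on a path. It is run as follows, in exact arithmetic.

**Algorithm 1.** Running a Scoring Network

> **Input:** Prefix sums $S_0,\dots,S_n$ and a threshold $\tau>0$.
>
> Set $x(s_i)=S_i$ for every $i$.
>
> **For** every other vertex $v$, in topological order, set $x(v)=\min_{u\to v}\{x(u)+\tau\cdot\mathrm{length}(u,v)\}$.
>
> **Fire** if $S_j>x(t_j)$ for some $j$.

Let $d(i,j)$ be the distance from $s_i$ to $t_j$, which is $\infty$ if there is no path. The network fires exactly when $S_j-S_i>\tau d(i,j)$ for some $i,j$.

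The network is *$\delta$-accurate* if, for all $w$ and $\tau$, it fires when $\mathrm{Opt}(w)>(1+\delta)\tau$ and does not fire when $\mathrm{Opt}(w)\le\tau$. Let $E_k(n,\delta)$ be the least size of a $\delta$-accurate network of depth at most $k$. We allow $k=\infty$.

A fixed family of intervals is a network of depth one, with an edge $s_i\to t_j$ of length $\sqrt{j-i}$ for each member $(i,j]$.

### 2.2. Accuracy and distances

**Lemma 1.** *A network is $\delta$-accurate if and only if both of the following hold.*

*(a) $d(i,j)\ge\sqrt{j-i}$ for $i\le j$, and $d(i,j)=\infty$ for $i>j$.*

*(b) For all $i<j$ there is a chain $i=i_0<\dots<i_m=j$ with $\sum_p d(i_{p-1},i_p)\le(1+\delta)\sqrt{j-i}$.*

*In that case, $d(i,j)\le(1+\delta)\sqrt{j-i}$ whenever $i<j$ and $\delta\sqrt{j-i}<1/2$.*

**Proof.** Condition (a) prevents firing when $\mathrm{Opt}\le\tau$. If the network does not fire, summing along the chains in (b) gives $\mathrm{Opt}\le(1+\delta)\tau$.

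Conversely, suppose the network is accurate, and take $\tau=1$. The prefix sums $S_y=\sqrt{\max\{y-i,0\}}$ have $\mathrm{Opt}\le1$, which gives the first part of (a). The constant vector with entries $-B$ gives $d(i,j)\ge B(i-j)$ for all $B>0$, which gives the second.

For (b), fix $i$ and $B>2\sqrt n$. For $y\ge i$, let $S_y$ be the least cost of a chain from $i$ to $y$, where a link costs $\min\{d,B\}$. For $y<i$, let $S_y$ be the largest of these values. Subtract a constant so that $S_0=0$. The network does not fire, so $S_j-S_i\le(1+\delta)\sqrt{j-i}<B$. This is (b).

Finally, put $\ell=j-i$. By (a) and concavity, a chain with at least two links costs at least $1+\sqrt{\ell-1}\ge\sqrt\ell+1/2$. If $\delta\sqrt\ell<1/2$, the chain in (b) must therefore be a single link. ■

### 2.3. A tight lower bound for fixed families

The next bound covers wavelet coefficients and smoothing kernels as well as interval sums.

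**Theorem 1.** *Let $\Psi$ be a finite set of linear forms with $\psi(w)\le\mathrm{Opt}(w)$ for all $\psi\in\Psi$ and all $w$. Suppose that $\max_\psi\psi(w)\ge\mathrm{Opt}(w)/(1+\delta)$ whenever $\mathrm{Opt}(w)>0$. Then $|\Psi|=\Omega(n\min\{n,\delta^{-2}\})$. The same lower bound holds for $E_1(n,\delta)$.*

**Proof.** For an interval $I$ of length $\ell$, define $w^I$ as follows. Put $-1$ outside $I$ and $(\sqrt\ell-1)/\ell$ inside $I$. Then add $1/2$ to the first entry of $I$ and $1/2$ to the last. All entries are at most $1$, and $I$ has score $1$. Hence some $\psi_I\in\Psi$ has $\psi_I(w^I)\ge1-\delta$.

A proper subinterval of $I$ with $m$ probes has score at most
$$\frac1{2\sqrt m}+\frac{\sqrt m(\sqrt\ell-1)}{\ell}\le1-\frac1{4\sqrt\ell}.$$
Indeed, the left side is convex in $\sqrt m$, is at most $3/4$ at $m=1$, and equals $1-1/(2\sqrt\ell)$ at $m=\ell$.

Let $I\ne J$ both be shorter than $1/(64\delta^2)$. The vector $w^I+w^J$ is nonpositive outside $I\cap J$. If its optimum is positive, it is attained inside $I\cap J$, and hence on a proper subinterval of $I$ or of $J$. Thus $\mathrm{Opt}(w^I+w^J)<2-2\delta$, which forces $\psi_I\ne\psi_J$. Counting these intervals proves the bound.

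For a network of depth one, use the forms $(S_j-S_i)/d(i,j)$ given by its edges with $i<j$. ■

## 3. LOWER BOUNDS

Deeper networks save work by routing many intervals through one vertex. In this section we bound the amount of such sharing.

### 3.1. Routes that meet

Fix a $\delta$-accurate network and an integer *scale* $L$ with $1\le L\le n/3$ and $\delta\sqrt{3L}<1/2$. For $0\le q<\lfloor n/(3L)\rfloor$, the $q$-th *window* consists of the $L^2$ intervals
$$(c-\alpha,\;c+L+\beta],\qquad \alpha,\beta\in[L],\quad c=3Lq+L-1.$$
We identify these intervals with the pairs $(\alpha,\beta)$. For each pair, fix a shortest path from its source to its sink, called its *route*. By Lemma 1, the route has length at most $(1+\delta)\sqrt{L+\alpha+\beta}$.

**Lemma 2.** *Routes from different windows of scale $L$ are vertex-disjoint. If the routes of $(\alpha,\beta)$ and $(\alpha',\beta')$ in one window meet, then*
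$$(\alpha'-\alpha)(\beta'-\beta)\le A:=72\delta L^2.\tag{1}$$

**Proof.** A vertex shared by two windows would give a path from some $s_i$ to some $t_j$ with $i>j$, contrary to Lemma 1.

For (1), we may assume $\alpha'>\alpha$ and $\beta'>\beta$. Put $f(z)=\sqrt{L+z}$. Exchanging the tails of the two routes and applying Lemma 1(a) gives
$$f(\alpha+\beta')+f(\alpha'+\beta)-f(\alpha+\beta)-f(\alpha'+\beta')\le2\delta\sqrt{3L}.$$
The left side equals $\int_\alpha^{\alpha'}\int_\beta^{\beta'}-f''(x+y)\,dy\,dx$. This is at least $(\alpha'-\alpha)(\beta'-\beta)/(4(3L)^{3/2})$, and (1) follows. ■

### 3.2. Bounded depth

Suppose the depth is at most $k$, where $k\ge2$, and put $h=\lceil k/2\rceil$. Let the routes of one window use $R$ edges, and set $\Delta=16kR/L$. Each sink of the window needs an edge, so $R\ge L$ and $\Delta\ge1$.

**Lemma 3.** *Suppose that $k$ is odd or $A<1$. If $(A+1)\Delta^{h-1}\le L/(8k)$, then $\Delta^h\ge L/4$.*

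**Proof.** Write each route as $v_0,\dots,v_k$, repeating the sink if necessary. For each $p$, the step $(v_p,v_{p+1})$ takes at most $R+L\le2R$ values.

We delete pairs in rounds $p=0,\dots,h-1$. The invariant is that, at the start of round $p$, the surviving pairs give at most $L\Delta^p$ values of $(\alpha,v_p)$. This holds for $p=0$. A round has two steps.

First, for each value of $(\alpha,v_p)$, delete the $\lfloor A\rfloor+1$ pairs with largest $\beta$, or all of them if there are fewer. By hypothesis this removes at most $L^2/(8k)$ pairs. Afterwards,
$$\text{each survivor is determined by }(v_p,\beta).\tag{2}$$
To see this, suppose that survivors $(\alpha',\beta)$ and $(\alpha,\beta)$ with $\alpha'<\alpha$ share $v_p$. Some deleted pair $(\alpha,\beta')$ with $\beta'-\beta>A$ uses the same vertex. Together with $(\alpha',\beta)$, it violates (1).

Second, delete the pairs whose vertex $v_p$ has more than $\Delta$ different successors $v_{p+1}$. There are at most $2R/\Delta=L/(8k)$ such vertices, and by (2) each carries at most $L$ survivors. So again at most $L^2/(8k)$ pairs are removed. The invariant now holds for $p+1$.

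Next perform $h$ rounds backwards from the sinks, with the roles of $\alpha$ and $\beta$ exchanged. In total at most $4hL^2/(8k)\le L^2/2$ pairs are deleted. Among the survivors, each of $(\alpha,v_h)$ and $(v_{k-h},\beta)$ takes at most $L\Delta^h$ values.

If $k$ is odd, then $k-h=h-1$. Applying (2) with $p=h-1$ gives $L^2/2\le L\Delta^h$.

If $k$ is even, then $k-h=h$ and $A<1$. By (1), every survivor either has the largest $\beta$ among survivors with its value of $(\alpha,v_h)$, or has the smallest $\alpha$ among survivors with its value of $(v_h,\beta)$. Hence $L^2/2\le2L\Delta^h$. ■

Choosing the hardest scale gives the following bound.

**Theorem 2.** *For every fixed $k\ge2$,*
$$E_k(n,\delta)=\Omega\big(n\min\{n^{1/\lceil k/2\rceil},\ \delta^{-1/k}\}\big).$$

**Proof.** Take $L=\lfloor\min\{n/3,(100\delta)^{-h/k}\}\rfloor\ge1$. Then $\delta\le L^{-k/h}/100$, so $\delta\sqrt{3L}<1/2$ and $A<L^{2-k/h}$. That is, $A<1$ for even $k$ and $A<L^{1/h}$ for odd $k$. By Lemma 3,
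$$2L^{1/h}\Delta^{h-1}>\frac L{8k}\qquad\text{or}\qquad\Delta^h\ge\frac L4.$$
Either alternative gives $\Delta=\Omega(L^{1/h})$. (When $h=1$, the first alternative says that $L$ is bounded.) Each window therefore uses $\Omega(L^{1+1/h})$ edges. Summing over the disjoint windows gives $\Omega(nL^{1/h})$. ■

### 3.3. Unrestricted depth

Without a depth restriction, we combine logarithmically many scales. Each needs $\Omega(n\log L)$ vertices, and different scales can share little of this work. The proof is given in Appendix A.

**Theorem 3.** *With $\mu=\min\{n,1/\delta\}$, we have $E_\infty(n,\delta)=\Omega(n\log^2\mu)$.*

## 4. CONSTRUCTING THE NETWORKS

We now turn to upper bounds. We first reduce the problem to square blocks of intervals, and then fold each square onto smaller ones.

### 4.1. Reduction to squares

Consider an acyclic graph with inputs $\alpha\in[N]$, which have no incoming edges, and outputs $\beta\in[N]$, which have no outgoing edges. It *realizes $f$ on side $N$ with error $\xi$* if
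$$f(\alpha+\beta)\le\mathrm{dist}(\alpha,\beta)\le f(\alpha+\beta)+\xi\qquad\text{for all }\alpha,\beta.$$

Put $\eta=\delta/2$. Let $Q_k(N)$ be the least number of edges that suffices, for each $c\in\{1,2\}$, to realize $f(z)=\sqrt{cN+z}$ on side $N$ with error $\eta\sqrt N$ and depth at most $k$. Let $T$ be the least power of two with $T\ge64/\delta^2$, or $T=\infty$ if $\delta=0$.

**Lemma 4.** *For $1\le k\le\infty$, we have $E_k(n,\delta)\le4n\sum_N Q_k(N)/N$, where $N$ ranges over the powers of two up to $\min\{n,T\}$.*

**Proof.** Given $i<j$, take the largest power of two $L$ for which $c=\lfloor j/L\rfloor-\lceil i/L\rceil\ge1$. Three consecutive dyadic blocks contain a dyadic block of twice the size, so $c\in\{1,2\}$. Thus
$$i=aL-\alpha,\qquad j=(a+c)L+\beta,\qquad\alpha,\beta\in[L].$$
For each $L$ there are at most $2n/L$ choices of $(a,c)$.

For each choice with $L\le T$, insert a realization of side $L$ between the corresponding sources and sinks. For $L>T$, put $g=L/T$ and keep only the $\alpha,\beta$ divisible by $g$. Between these, insert a realization of side $T$ with all lengths multiplied by $\sqrt g$. Discard sources and sinks with indices outside $\{0,\dots,n\}$. The size is as claimed, and condition (a) of Lemma 1 holds.

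We verify (b) by induction on $\ell=j-i$. If $L\le T$, one link suffices. Otherwise round $\alpha$ and $\beta$ down to multiples of $g$. The resulting subinterval is a link of cost at most $(1+\eta)\sqrt\ell$. At most two pieces remain, each shorter than $g$. By induction they have chains of total cost at most $4\sqrt g\le\eta\sqrt L\le\eta\sqrt\ell$. ■

The rounding step is the idea behind the geometric family. Since $Q_1(N)\le N^2$, Lemma 4 and Theorem 1 give
$$E_1(n,\delta)=\Theta(n\min\{n,\delta^{-2}\}),\tag{3}$$
and a fixed family of intervals attains this bound.

### 4.2. Folding a square

Blocks along one diagonal of the matrix $f(\alpha+\beta)$ are identical, so we let them share a graph. Sharing creates unintended paths. The following lemma uses concavity to ensure that none of them is too short.

**Lemma 5.** *Let $N=KP$ and let $f$ be concave on $[0,2N]$. For each $m\in[2K-1]$, suppose that $G_m$ realizes $z\mapsto f(mP+z)$ on side $P$ with error $\xi$. Then $f$ is realized on side $N$ with error $\xi$ by two copies of each $G_m$, one layer of entering edges, and one layer of leaving edges. The two layers contain fewer than $4KN$ edges.*

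**Proof.** Write $\alpha=aP+x$ and $\beta=bP+y$, with $a,b\in[K]$ and $x,y\in[P]$. Call the copies $G_{m,0}$ and $G_{m,1}$, and put
$$\theta_m=\frac{f(mP+2P)-f(mP)}{2P}.$$
Add the following edges.

- If $a\equiv e\pmod2$, join $\alpha$ to input $x$ of $G_{m,e}$, with length $\theta_m aP$.
- If $b\equiv m-e\pmod2$, join output $y$ of $G_{m,e}$ to $\beta$, with length $\theta_m(b-m)P$.

This adds $2N$ edges for each $m$. Taking $m=a+b$ and $e\equiv a$, the two added lengths cancel. This gives a path of length at most $f(\alpha+\beta)+\xi$.

Now take any path from $\alpha$ to $\beta$, say through $G_{m,e}$. Put $z=mP+x+y$ and $z'=\alpha+\beta$. The path has length at least $f(z)+\theta_m(z'-z)$, and $z'-z=(a+b-m)P$ is a multiple of $2P$.

The concave function $F(u)=f(u)-\theta_mu$ takes equal values at the two ends of $J=[mP,mP+2P]$. It is at least this value on $J$, and at most this value outside the interior of $J$. We have $z\in J$, and either $z'=z$ or $z'$ lies outside the interior of $J$. Hence $F(z)\ge F(z')$, so the path has length at least $f(z')$. ■

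### 4.3. Bounded depth

Let $k\ge2$, $r=\lfloor k/2\rfloor$, and $f(z)=\sqrt{cN+z}$. Let $N$ and $K$ be powers of two. Apply Lemma 5 in $r$ nested levels, using factors that are powers of two between $1$ and $K$, to reach side
$$P=\max\{1,N/K^r\}.$$
The folds use $O(NK)$ edges in $2r$ layers and leave at most $4^rN/P$ subproblems. Each subproblem concerns a translate $\tilde f$ of $f$ on $[0,2P]$, with $|\tilde f''|\le1/(4N^{3/2})$. We finish with one of two graphs.

**A hub.** Join each input $x$ to one new vertex, with length $\tilde f'(P)x$. Join that vertex to each output $y$, with length $\tilde f(P)+\tilde f'(P)(y-P)$. This realizes the tangent at $P$, so the error is at most $P^2/(8N^{3/2})$. The error is admissible if $P^2\le\eta N^2$. If $P=1$, use the lengths $0$ and $\tilde f(0)$ instead, with no error.

**A coarse table.** Let $g\le P$ be a power of two, and let $\bar x$ denote $x$ rounded down to a multiple of $g$. Using new vertices for the rounded inputs and outputs, form the paths $x\to\bar x\to\bar y\to y$ with lengths
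$$\tilde f'(0)(x-\bar x),\qquad\tilde f(\bar x+\bar y),\qquad\tilde f'(0)(y-\bar y).$$
By concavity the total is at least $\tilde f(x+y)$. The error is at most $2g(\tilde f'(0)-\tilde f'(2P))\le gP/N^{3/2}$. It is admissible if $gP\le\eta N^2$, and it is zero if $g=1$.

In both graphs, each input has one outgoing edge and each output has one incoming edge. We absorb these edges into the adjacent edges of the last fold. A hub then adds no edges and no depth. A coarse table adds $(P/g)^2$ edges and one layer.

**Theorem 4.** *Fix $k\ge2$ and put $h=\lceil k/2\rceil$. Then*
$$E_k(n,\delta)=\begin{cases}O\big(n\min\{n^{1/h},\ \delta^{-1/k}\}\big)&k\text{ odd},\\[2pt] O\big(n\min\{n^{1/h},\ \delta^{-1/k}\log(1/\delta)\}\big)&k\text{ even}.\end{cases}$$

**Proof.** For $k=2r$, use hubs. Take the least power of two $K$ with $K^r\ge\min\{N,\eta^{-1/2}\}$. Then $P=1$ or $P^2\le\eta N^2$, so
$$Q_k(N)/N=O(\min\{N^{1/h},\eta^{-1/k}\}).$$
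Lemma 4 gives the bound, since $\log T=O(\log(1/\delta))$.

For $k=2r+1$, use coarse tables. Any admissible choice gives
$$Q_k(N)/N=O(K+P/g^2).$$
Taking $g=1$ and the least power of two $K\ge N^{1/h}$ makes this $O(N^{1/h})$. By Lemma 4, $E_k(n,\delta)=O(n^{1+1/h})$.

For the other bound, let $\delta>0$ and $D=\eta^{-1/k}$. By the preceding estimate, the sides $N\le D^h$ contribute $O(D)$ to the sum in Lemma 4.

Now let $N=\rho D^h$ with $\rho>1$, and put $\sigma=1/(3r+1)$. Take the least power of two $K\ge\max\{1,D\rho^{-\sigma}\}$, so that $P\le D\rho^{1+r\sigma}$. Take the largest power of two $g\le\min\{P,\rho^{1-r\sigma}\}$. Then
$$gP\le D\rho^2=\eta N^2,\qquad P/g^2\le\max\{1,\,4D\rho^{3r\sigma-1}\}=\max\{1,\,4D\rho^{-\sigma}\}.$$
Thus $Q_k(N)/N=O(1+D\rho^{-\sigma})$. Since $\rho$ doubles from one side to the next, these sides contribute $O(\log T+D)=O(D)$. ■

### 4.4. Unrestricted depth

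For a quadratic function, the entering and leaving layers of a fold can themselves be folded.

Let $M(N)$ be the least size of a graph with distances $-\alpha\beta$ on $[N]\times[N]$. Call a matrix *bilinear* if its entries have the form $-\gamma\alpha\beta+p(\alpha)+q(\beta)$ with $\gamma>0$. Every $N\times N$ bilinear matrix is the distance matrix of a graph with $M(N)$ edges: scale all lengths by $\gamma$, and add $p$ and $q$ on the first and last edges. By splitting into blocks, $mM(N)$ edges suffice when one dimension is $N$ and the other is at most $mN$.

**Lemma 6.** *If $N=2^\lambda$ with $\lambda\ge1$, then $M(N)\le12N\lambda^4$.*

**Proof.** Up to terms in $\alpha$ alone and $\beta$ alone, $-\alpha\beta$ equals $f(\alpha+\beta)$ with $f(z)=-z^2/2$. Apply Lemma 5 with $P=2^{\lfloor\lambda/2\rfloor}$ and $K=2^{\lceil\lambda/2\rceil}$. Each inner matrix is bilinear, and $\theta_m=-(m+1)P$.

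Group the entering edges by $x$ and the parity of $a$. Group the leaving edges by $y$ and the parity of $b$. Each of these $4P$ groups is a complete bipartite graph with sides $K/2$ and $2K-1$. Its lengths are $-(m+1)aP^2$ or $-(m+1)(b-m)P^2$, which form a bilinear matrix. Replacing each group by a graph with the same distances gives
$$\frac{M(N)}N\le8\,\frac{M(K/2)}{K/2}+4\,\frac{M(P)}P.$$
Both $K/2$ and $P$ are at most $2^{\lambda/2}$, and $M(1)=1$. By induction, the right side is at most $12\max\{1,12(\lambda/2)^4\}\le12\lambda^4$. ■

**Theorem 5.** *With $\mu=\min\{n,1/\delta\}$, we have $E_\infty(n,\delta)=O(n\log^5\mu)$. In particular, there is an exact scoring network of size $O(n\log^5n)$.*

**Proof.** Let $f(z)=\sqrt{cN+z}$. Let $\Theta$ be the set of $16N+1$ multiples of $N^{-3/2}/32$ in $[0,N^{-1/2}/2]$. Put
$$f^*(\theta)=\max_{z\in[2N-1]}\{f(z)-\theta z\}.$$

For an integer $1\le z\le2N-2$, this maximum is attained at $z$ whenever
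$$f(z+1)-f(z)\le\theta\le f(z)-f(z-1).$$
This range lies in $[0,N^{-1/2}/2]$. Its length is at least $\min_{[0,2N]}|f''|\ge N^{-3/2}/32$, so it meets $\Theta$. For $z=0$, the slope $\theta=N^{-1/2}/2$ works. Therefore
$$f(\alpha+\beta)=\min_{\theta\in\Theta}\{\theta\alpha+\theta\beta+f^*(\theta)\}.$$

This is a graph with two layers and middle vertices $\Theta$. When $\Theta$ is listed in decreasing order, each layer is a bilinear matrix. Hence $Q_\infty(N)\le34M(N)$, with no error. Lemmas 4 and 6 complete the proof, since $\log\min\{n,T\}=O(\log\mu)$. ■

## 5. COMPARISON AND EXAMPLES

Table 1 lists the bounds for small depths, from (3) and Theorems 2–5.

**Table 1. Least size of a scoring network**

| Depth | Accuracy $1+\delta$, for $n\ge\delta^{-2}$ | Exact |
|---|---|---|
| 1 | $\Theta(n\delta^{-2})$ | $\Theta(n^2)$ |
| 2 | $n\delta^{-1/2}$, within $O(\log(1/\delta))$ | $\Theta(n^2)$ |
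| 3 | $\Theta(n\delta^{-1/3})$ | $\Theta(n^{3/2})$ |
| 4 | $n\delta^{-1/4}$, within $O(\log(1/\delta))$ | $\Theta(n^{3/2})$ |
| 5 | $\Theta(n\delta^{-1/5})$ | $\Theta(n^{4/3})$ |
| Unrestricted | $\Omega(n\log^2(1/\delta))$, $O(n\log^5(1/\delta))$ | $\Omega(n\log^2n)$, $O(n\log^5n)$ |

A better choice of intervals improves the stated cost of the geometric family from $n\delta^{-4}$ to $n\delta^{-2}$ and no further. Depth three already improves on the tangent method. For exact tests, passing from depth $2r-1$ to depth $2r$ saves only a constant factor, whereas for approximate tests every added layer lowers the exponent.

The networks also locate aberrations. When one fires, tracing back the minima in Algorithm 1 gives an interval of score above $\tau$. If $\mathrm{Opt}>0$ and $\delta>0$, a fixed family of linear size first estimates $\mathrm{Opt}$ within a constant factor. Binary search with $O(\log(1/\delta))$ runs then gives a $(1+O(\delta))$-approximate interval.

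Two gaps remain: one logarithm for approximate networks of even depth, and the power of the logarithm at unrestricted depth. The lower bounds concern the models of Section 2 and do not apply to algorithms that branch on the data. We have not treated the class discovery score of Lipson *et al.*, and we make no claim about running times in practice.

## APPENDIX A. PROOF OF THEOREM 3

By Lemma 1(b), each interval of length one needs a path, so the size is at least $n$. We may therefore assume that $\mu$ exceeds any given constant.

Replace the incoming edges of each vertex by a binary tree whose new edges have length zero. Distances are unchanged, and all in-degrees are now at most two. The number $V$ of non-isolated vertices is at most a constant times the original size, so it suffices to bound $V$ from below.

Fix routes as in Section 3.1 at all scales $L=2^\lambda$ with $\mu^{1/6}\le L\le\mu^{1/3}$. At these scales $A<1$. Let $Z_L(v)$ be the set of pairs of scale $L$ whose routes contain $v$. By Lemma 2, this set lies in one window, and
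$$\text{no two pairs in }Z_L(v)\text{ satisfy }\alpha<\alpha'\text{ and }\beta<\beta'.\tag{4}$$
Its pairs therefore have distinct values of $\alpha-\beta$, so a square of side $m$ contains fewer than $2m$ of them.

Call a window *crowded* if its routes use more than $L^{1.01}$ vertices. If at some scale at least half the windows are crowded, then $V=\Omega(nL^{0.01})=\Omega(n\log^2\mu)$. We assume from now on that this happens at no scale.

**Balanced pairs.** Write $z=(\alpha,\beta)$ as the string $\alpha_1\beta_1\cdots\alpha_\lambda\beta_\lambda$ of interleaved binary digits, most significant first. Suppose $Z_L(v)$ is nonempty, and give it the uniform distribution. Each digit then has a conditional distribution given the preceding digits. On prefixes of probability zero we take it to be uniform.

Let $p_v(z)$ be the product of the conditional probabilities of the $\alpha$-digits of $z$. Let $q_v(z)$ be the corresponding product for the $\beta$-digits. For two vertices $u,v$ used by the same window,
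$$\sum_{z\in[L]^2}p_u(z)q_v(z)=1,\tag{5}$$
because the product describes a way of generating $z$ one digit at a time.

For $z\in Z_L(v)$, put $X_v(z)=-\log p_v(z)$ and $Y_v(z)=-\log q_v(z)$. Then
$$X_v(z)+Y_v(z)=\log|Z_L(v)|.$$
We call $z$ *balanced at $v$* if both terms are at least $\lambda/4$.

**Claim 1.** *In a window that is not crowded, at least half of the pairs are each balanced at $\lambda/20$ or more vertices.*

**Proof.** Put $m=\lceil\lambda/20\rceil$. Discard $z$ in either of two cases:

1. Its route contains a vertex $v$ with $|Z_L(v)|<L^{0.9}$.
2. Its route contains $u$ and, at most $m$ edges later, $v$, with $X_u(z)<X_v(z)-\lambda/4$.

The first case discards at most $L^{1.91}$ pairs. In the second, $p_u(z)q_v(z)>L^{1/4}/|Z_L(v)|$. By (5), each choice of $(u,v)$ accounts for at most $2L^{3/4}$ pairs. Since in-degrees are at most two, there are at most $2^{m+1}L^{1.01}\le4L^{1.06}$ choices. For large $L$, fewer than $L^2/2$ pairs are discarded in all.

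Take a remaining pair $z$. Along its route, $X$ is $0$ at the source and $\lambda$ at the sink. Let $v$ be the first vertex with $X_v(z)\ge\lambda/2$. Every earlier vertex $u$ within $m$ edges of $v$ on the route satisfies $\lambda/4\le X_u(z)<\lambda/2$, and hence $Y_u(z)\ge0.4\lambda$. None of these vertices is the source, so there are $m$ of them. The pair is balanced at each. ■

**Claim 2.** *If $v$ lies on a route of scale $L_0$, then $O(L_0+L/\lambda)$ pairs of scale $L$ are balanced at $v$.*

**Proof.** Let $(i,j]$ be an interval of scale $L_0$ routed through $v$, with length $\ell_0<3L_0$. Let $(i',j']$ be one of scale $L$, with length $\ell$. Put $a=j-i'$ and $b=j'-i$. Both are nonnegative by Lemma 1(a), and $a+b=\ell+\ell_0$. Exchanging tails, and using $\delta\sqrt\ell,\ \delta\sqrt{\ell_0}<1/2$, gives
$$\sqrt a+\sqrt b\le(1+\delta)\big(\sqrt\ell+\sqrt{\ell_0}\big)\le\sqrt{a+b}+2\sqrt{\ell_0}.$$
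Since $\sqrt a+\sqrt b-\sqrt{a+b}\ge\frac12\sqrt{\min\{a,b\}}$, we get $\min\{a,b\}<48L_0$. So there are two ranges $U,U'$, each of $W=48L_0$ consecutive integers, such that every pair in $Z_L(v)$ has $\alpha\in U$ or $\beta\in U'$.

We bound the sum of $X_v(z)$ over the pairs with $\alpha\in U$. The digits preceding $\alpha_\nu$ specify a square cell of side $m_\nu=L/2^{\nu-1}$. Call the cell *split* if its pairs in $Z_L(v)$ show both values of $\alpha_\nu$.

In an unsplit cell, this digit contributes nothing. In a split cell, its total contribution is at most the number of pairs in the cell times a binary entropy, hence at most $2m_\nu$. By (4), at most one cell with a given $\alpha$-range is split. At most $W/m_\nu+2$ such ranges meet $U$. Therefore
$$\sum_{z\in Z_L(v):\ \alpha\in U}X_v(z)\le\sum_{\nu=1}^{\lambda}(2W+4m_\nu)\le2\lambda W+8L.$$
It follows that at most $8W+32L/\lambda$ of these pairs are balanced.

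The same argument applies to $Y_v$ and the pairs with $\beta\in U'$. The cells are now rectangles of size $m_\nu/2$ by $m_\nu$, and by (4) at most one cell with a given $\beta$-range is split by $\beta_\nu$. ■

To finish, give weight $1/L$ to each instance of a pair of scale $L$ being balanced at a vertex. By Claim 1, each scale contributes weight $\Omega(n\lambda)$. The total weight is thus $\Omega(n\log^2\mu)$.

Let $L_0$ be the smallest scale that uses a given vertex. By Claim 2, that vertex receives weight
$$\sum_{L\ge L_0}O\Big(\frac{L_0}L+\frac1\lambda\Big)=O(1),$$
since $\lambda$ ranges between $\frac16\log\mu$ and $\frac13\log\mu$. Hence $V=\Omega(n\log^2\mu)$. ■
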